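# Sketching the Weights of a Deep Network: Near-Optimal Size and Generalization Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many linear measurements of its weights are needed to evaluate a deep network. Normalize the spectral norms to one, and let $r_l$ bound the squared Frobenius norm of layer $l$. A random linear sketch of that layer with $\tilde O(L^2r_lr_{l+1}/\epsilon^2)$ entries suffices to recover any given prediction to accuracy $\epsilon$. The sketch is drawn before the network is seen, requires neither sparse nor Gaussian weights, and depends on the width only through logarithms. A lower bound matches its size up to $L^2$ and logarithmic factors. The same construction gives a margin bound for the original network, governed by the sum over neurons of incoming norm times outgoing norm. Up to logarithmic factors, it strengthens the spectrally normalized bounds of Bartlett et al. (2017) and Neyshabur et al. (2018). It also improves the $\epsilon^{-4}$ sample complexity of Shamir (2026) to the optimal $\epsilon^{-2}$, at the cost of one factor of the depth.

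## 1 Introduction

Compression bounds explain the generalization of a large network by giving it a short description (Arora et al., 2018). Guha, Dubey and Huo (2023) proposed to obtain that description from a linear sketch. They apply magnitude-based pruning (MBP) and then sketch each pruned matrix without loss. A layer of width $p$ that keeps a fraction $\chi$ of its weights costs about $\chi p^2\log^2p$ numbers. Their analysis assumes Gaussian weights and covers only the pruned model. As they point out, their bound grows with the width while the test error they measure does not.

A lossless sketch cannot do much better, because it must distinguish all the matrices that pruning might produce. Generalization, however, depends only on the predictions. This suggests a different question: *how many linear measurements of the weights, chosen in advance, determine the predictions of a deep network?*

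For a linear predictor, $O(1/\epsilon^2)$ measurements suffice in any dimension (Alon et al., 1999). Depth creates an obstacle. A random projection returns every weight with some noise, each activation turns that noise into bias, and the biases add up across the width. The same effect puts a factor of the width into the PAC-Bayes bound of Neyshabur et al. (2018).

We remove this obstacle in three steps. We measure each neuron at a random precision, so that a few neurons are seen very accurately. We use those neurons to cancel the bias of the others. Finally, we prune by magnitude every estimate that does not rise above its noise level.

**Contributions.** We show that a network with arbitrary Lipschitz activations can be evaluated from randomly rescaled, noisy weights (Theorem 4.2). This yields oblivious linear sketches whose size is polylogarithmic in the width (Theorem 5.2). The size needed for a layer is the product of its own stable rank and that of the *next* layer, and we prove that no layerwise encoding, linear or not, avoids this product (Theorem 5.3). We then derive a generalization bound that applies to dense and pruned networks alike and allows reference matrices (Theorem 6.1). For ReLU networks, the width disappears even from the logarithms (Corollary 6.2). Guha et al. asked whether sketching can be combined with PAC-Bayes arguments, and our proof does so.

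## 2 Related Works

### 2.1 Norm-based Generalization Bounds

Neyshabur et al. (2015) and Golowich et al. (2018) give width-free bounds that involve the product of all the Frobenius norms. Bartlett et al. (2017) and Neyshabur et al. (2018) use the smaller product of spectral norms, but pay for the width, either explicitly or through a $(2,1)$-norm. Hsu et al. (2021) give a stable-rank bound by sampling neurons.

The closest result is due to Shamir (2026). It bounds the sample complexity by $\tilde O(\epsilon^{-4}\sum_lr_lr_{l+1})$ at any width. That paper names two drawbacks: the quartic dependence on $\epsilon$, and the lack of reference matrices.

Daniely and Granot (2019) introduced unbiased randomized descriptions of deep networks with smooth activations. They later treated Lipschitz activations with one hidden layer (Daniely and Granot, 2024). Our complexity measure is a deep version of the two-layer quantity "unit capacity times unit impact" of Neyshabur et al. (2019).

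### 2.2 Sketching Techniques

Dasarathy et al. (2013) recover sparse matrices exactly from sketches, and this is the tool used by Guha et al. Arora et al. (2018) project each layer at random, with a size controlled by noise-stability assumptions on the data. Daniely et al. (2016) sketch the inputs of a network rather than its weights.

Our proofs borrow several ideas. Random precisions come from streaming algorithms (Indyk and Woodruff, 2005; Andoni et al., 2011). Debiasing by a randomly truncated telescoping sum follows Rhee and Glynn (2015), and soft thresholding follows Donoho and Johnstone (1994). Kipnis and Reeves (2021) compare random compression with Gaussian noise, as we do in Lemma 5.1. Chaining of PAC-Bayes bounds appears in Audibert and Bousquet (2007). Our lower bound uses a variant of Boolean hidden hypermatching (Verbin and Yu, 2011), the leftover hash argument (Impagliazzo et al., 1989), and the channel-capacity argument of Price and Woodruff (2011).

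## 3 Preliminary

### 3.1 Notation

A network $\mathbf M$ of depth $L\ge2$ has matrices $A^l\in\mathbb R^{d_l\times d_{l-1}}$ and computes

$$h^0=x,\qquad z^l=A^lh^{l-1},\qquad h^l=\phi_l(z^l)\ \ (l<L),\qquad \mathbf M(x)=z^L .$$

We put $p=\max(d_1,\dots,d_L)$. The input dimension plays no role in our upper bounds. The margin loss is

$$R_\gamma(\mathbf M)=\mathbb P\big[\mathbf M(x)[y]\le\gamma+\max_{j\ne y}\mathbf M(x)[j]\big],$$

and $\hat R_\gamma$ is its empirical version on $n$ i.i.d. samples. We write $\|A\|_{2,1}$ for the sum of the Euclidean norms of the rows of $A$. The letters $C$ and $c$ denote positive universal constants.

We fix reference matrices $A_0^l$, independent of the data, and put $\Delta^l=A^l-A_0^l$. The references may be zero, the identity, or the initialization. For neuron $v$ of hidden layer $l$, define

$$\mathrm{in}_{l,v}=\|\Delta^l_{v,:}\|_2,\qquad \mathrm{out}_{l,v}=\max\big(\|A^{l+1}_{:,v}\|_2,\ \|(A_0^{l+1})_{:,v}\|_2\big).$$

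**Definition 3.1.** The *total neuron magnitude* of $\mathbf M$ is

$$\mathcal N(\mathbf M)=\sum_{l=1}^{L-1}\sum_{v=1}^{d_l}\mathrm{in}_{l,v}\,\mathrm{out}_{l,v}+\|\Delta^L\|_F .$$

### 3.2 Preliminary Assumptions

The following is in force throughout.

**Assumption 3.2.** Each $\phi_l$ is a fixed $1$-Lipschitz function with $\phi_l(0)=0$, applied coordinatewise. Moreover $\|x\|_2\le1$, $\|A^l\|_2\le1$ and $\|A_0^l\|_2\le1$.

The unit bounds are a normalization. If the spectral norms are instead bounded by $\rho_l$, divide layer $l$ by $\rho_l$ and replace $\phi_l(t)$ by $\phi_l(\rho_1\cdots\rho_lt)/(\rho_1\cdots\rho_l)$. Errors and margins are then measured in units of $\prod_l\rho_l$.

Where stated, we also impose $\|A^l\|_F^2\le r_l$ with $r_l\ge1$, and we set $r_{L+1}=1$. When both norm bounds are tight, $r_l$ is the stable rank of $A^l$.

## 4 Evaluating a Network from Noisy Weights

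Fix an integer $J\ge5$. Give each hidden neuron an independent *level* $G_{l,v}\in\{0,\dots,J\}$, with $\mathbb P(G_{l,v}\ge g)=2^{-g}$ for $0\le g\le J$. Input and output coordinates have level $0$. Let $D_l=\operatorname{diag}(2^{G_{l,v}/2})$. Given noise scales $\alpha_{l,v}>0$, the decoder sees the levels and the matrices

$$W^l=\operatorname{diag}(\alpha_{l,v})^{-1}D_l\,\Delta^l\,D_{l-1}+\Xi^l,\tag{1}$$

where the $\Xi^l$ have independent standard Gaussian entries.

A hidden level $G$ satisfies $\mathbb E2^G=1+J/2\le J$. The rescaling therefore adds little energy on average:

$$\mathbb E\|W^l-\Xi^l\|_F^2\le J^2\sum_v\|\Delta^l_{v,:}\|_2^2/\alpha_{l,v}^2 .\tag{2}$$

### 4.1 The Decoding Algorithm

Consider one neuron first. We know its level $G$ and a scale $s\ge0$, and we observe $X=z+2^{-G/2}s\,\xi$ with $\xi$ standard Gaussian and independent of $G$. We want to estimate $\varphi(z)$, where $\varphi$ is $1$-Lipschitz and $\varphi(0)=0$.

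Put $s_g=2^{-g/2}s$ and draw a fresh standard Gaussian $\xi'$. For $0\le g\le G$, let

$$X_g=X+\sqrt{s_g^2-s_G^2}\;\xi',\qquad \psi_g=\varphi\Big(\operatorname{sign}(X_g)\big(|X_g|-2\sqrt J s_g\big)_+\Big).$$

Thus $\psi_g$ is the thresholded estimate that a neuron of level $g$ would produce. Our estimator is

$$T(X,G,s,\varphi)=\psi_0+\sum_{g=1}^G2^g(\psi_g-\psi_{g-1}).$$

**Lemma 4.1.** The estimator satisfies:

- (a) $|\mathbb ET-\varphi(z)|\le3\sqrt J\,2^{-J/2}s$.
- (b) $\mathbb E(T-\varphi(z))^2\le729J^2s^2$.
- (c) $\mathbb E[2^{-G}T^2]\le32J(z^2+e^{-2J}s^2)$.
- (d) If $z=0$, then $\mathbb P(T\neq0)\le2(J+1)e^{-2J}$.

Parts (a) and (b) say that the bias is exponentially small in $J$, while the variance grows only polynomially. Part (c) is what thresholding provides. Summed over a layer, it is bounded by the norm of the signal rather than by the width.

> **Algorithm 1 (Decoder).** Set $\hat h^0=x$. For $l=1,\dots,L$:
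>
> 1. Compute $u=D_{l-1}^{-1}\hat h^{l-1}$, $\ \nu_{l-1}=\|u\|_2$ and $z_0=A_0^l\hat h^{l-1}$.
> 2. For each $v$, compute $X_v=\alpha_{l,v}2^{-G_{l,v}/2}(W^lu)_v$.
> 3. If $l=L$, return $\hat{\mathbf M}(x)=z_0+X$. Otherwise set
> $$\hat h^l_v=\phi_l(z_{0,v})+T\big(X_v,\ G_{l,v},\ \alpha_{l,v}\nu_{l-1},\ \phi_l(z_{0,v}+\cdot)-\phi_l(z_{0,v})\big).$$

### 4.2 Error Proof

The errors of different neurons are conditionally independent and almost centered. They therefore add in quadrature, both across the width and across the depth.

**Theorem 4.2.** There is a universal constant $C_0$ with the following property. Let $d_L=1$ and

$$\eta=\alpha_{L,1}^2+\sum_{l<L}\sum_v\alpha_{l,v}^2\,\mathrm{out}_{l,v}^2 .$$

Suppose that $2^J\ge\max\big(pL,\ \sum_{l<L}\sum_v\alpha_{l,v}^2\big)$ and $C_0J^3\eta\le1$. Then for every $x$,

$$\mathbb E\big(\hat{\mathbf M}(x)-\mathbf M(x)\big)^2\le C_0J^3\eta .$$

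When $d_L>1$, the theorem applies to each output coordinate separately. Deleting the other rows of the last layer does not change that coordinate of the decoder, and it can only decrease $\mathrm{out}_{L-1,v}$.

## 5 Sketching Weight Matrices

In this section $A_0^l=0$. We write $r_l^+=r_{l+1}$ for $l\le L-2$, and $r_{L-1}^+=r_L^+=1$.

### 5.1 Preliminary on Gaussian Sketches

The observation (1) has as many entries as the network. A short linear sketch can nevertheless simulate it. Write $\mathrm{Hel}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$.

**Lemma 5.1.** Let $a$ be a vector of any dimension, let $\Gamma$ be a standard Gaussian matrix with $m$ rows, and let $Y=\Gamma a$. For a fresh standard Gaussian vector $\xi$, put

$$\hat a=\Gamma^\top Y/m+\sqrt{(1-\|Y\|_2^2/m^2)_+}\;\xi .$$

Then $\mathrm{Hel}^2\big(\mathrm{Law}(\hat a),N(a,I)\big)\le5\|a\|_2^2/m$.

### 5.2 Bounds for Weight Sketching

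We sketch layer $l$ as

$$Y^l=\Gamma_l\operatorname{vec}(D_lA^lD_{l-1})\in\mathbb R^{m_l},\tag{3}$$

where the $\Gamma_l$ are independent standard Gaussian matrices. The decoder knows $\Gamma_l$ and $D_l$. Neither depends on the weights, the activations or the input.

**Theorem 5.2.** Let $0<\epsilon\le1$, $J=\lceil\log_2(32pL)\rceil$ and

$$m_l\ge C\,L^2J^5\,\frac{r_l\,r_l^+}{\epsilon^2}.$$

There is a decoder such that, for every network with $\|A^l\|_F^2\le r_l$, every input $x$ and every class $y$, it recovers $\mathbf M(x)[y]$ from $(Y^1,\dots,Y^L)$ to within $\epsilon$ with probability at least $0.9$.

The median of $O(\log(nd_L/\delta))$ independent copies recovers all predictions on any $n$ fixed inputs with probability $1-\delta$. Because (3) is linear, sketches can be updated and averaged. For example, the sketches of several networks suffice to evaluate their average in weight space.

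### 5.3 A Matching Lower Bound

It may seem that the cost of a layer should depend on that layer alone. The next theorem shows otherwise, even if the decoder is given all the other layers exactly.

**Theorem 5.3.** Fix $l\in[L]$. Let the activations be ReLU, let $\epsilon\le c/\log^2(2r_l^+)$, and let $d_0=\dots=d_L=p\ge r_lr_l^+/\epsilon^2$. An encoder sees $A^l$ and a public random seed. A decoder sees the encoding, the seed, all the other layers, $x$ and $y$. Suppose that they achieve the guarantee of Theorem 5.2, and put

$$m^*=\frac{r_l\,r_l^+}{\epsilon^2\log^4(2r_l^+)} .$$

If the encoding has $m$ bits, then $m\ge c\,m^*$. If it consists of $m$ real linear measurements determined by the seed, then $m\ge c\,m^*/\log p$.

The bound also applies to a joint linear sketch of all the layers, since the decoder can add back the contribution of the layers it knows.

## 6 Generalization Error from Sketching

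We now treat the law of (1) as a PAC-Bayes posterior and pure noise as the prior. No discretization is needed. The posterior may depend on the network, so we can tune the noise scale of each neuron. By Lemma 4.1(d), the decoder need not be told these scales: it can try them all, and thresholding discards the wrong ones.

**Theorem 6.1.** Let $J=\lceil\log_2(32np^2L^2)\rceil$. Let $x_1,\dots,x_n$ be any inputs, and let $\Lambda_i:\mathbb R^{d_L}\to\mathbb R$ be $1$-Lipschitz for the $\ell_\infty$ norm. For independent random signs $\sigma_i$ and every $N\ge0$,

$$\mathbb E\sup_{\mathcal N(\mathbf M)\le N}\frac1n\sum_{i=1}^n\sigma_i\Lambda_i(\mathbf M(x_i))\le\frac{CJ^4(N+1)}{\sqrt n}.\tag{4}$$

Consequently, for any $\gamma>0$ and with probability at least $1-\delta$ over the sample, every network satisfies

$$R_0(\mathbf M)\le\hat R_\gamma(\mathbf M)+\frac{CJ^4(\mathcal N(\mathbf M)+1)}{\gamma\sqrt n}+\sqrt{\frac{\ln((J+1)/\delta)}{2n}} .$$

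The bound is for $\mathbf M$ itself. With zero references, setting weights to zero never increases $\mathcal N$. The theorem therefore also covers any pruned network that obeys the spectral bounds, however its mask was chosen.

To compare with earlier work, use $\mathrm{out}_{l,v}\le1$ and Cauchy–Schwarz:

$$\mathcal N(\mathbf M)\le\sum_l\|\Delta^l\|_{2,1},\qquad\text{and, if all }A_0^l=0,\qquad \mathcal N(\mathbf M)\le\sum_{l}\sqrt{r_lr_{l+1}} .\tag{5}$$

The table lists the complexity terms under Assumption 3.2, without logarithms.

| Source | Complexity term |
|---|---|
| Golowich et al. (2018) | $\sqrt{L\prod_lr_l\,/\,n}$ |
| Neyshabur et al. (2018) | $L\sqrt{p\sum_lr_l\,/\,n}$ |
| Bartlett et al. (2017) | $\big(\sum_l\lVert\Delta^l\rVert_{2,1}^{2/3}\big)^{3/2}/\sqrt n$ |
| Shamir (2026) | $\big(\sum_lr_lr_{l+1}\,/\,n\big)^{1/4}$ |
| Theorem 6.1 | $(\mathcal N+1)/\sqrt n$ |

The first inequality in (5) shows that $\mathcal N$ never exceeds the quantity of Bartlett et al. It saves at least a factor $\sqrt L$ when the layers have equal $(2,1)$-norms. The second inequality replaces the width in the bound of Neyshabur et al. by a stable rank, and also saves $\sqrt L$. For ReLU, a preliminary round of randomized MBP on the neurons removes the width altogether.

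**Corollary 6.2.** For ReLU networks of arbitrary hidden widths with $\|A^l\|_F^2\le r_l$, and $r=\max_lr_l$,

$$\mathbb E\sup_{\mathbf M}\frac1n\sum_{i=1}^n\sigma_i\Lambda_i(\mathbf M(x_i))\le\frac{C\log^4(nLrd_L)}{\sqrt n}\sum_{l=1}^L\sqrt{r_lr_{l+1}} .$$

Hence $\tilde O\big(L\,\epsilon^{-2}\sum_lr_lr_{l+1}\big)$ samples make the Rademacher complexity at most $\epsilon$.

**Remark 6.3.** The rate $N/\sqrt n$ in (4) is optimal, by a construction like that of Golowich et al. (2018). Let $H$ be an $m\times m$ Hadamard matrix and $\zeta\in\{0,1\}^m$. Take the ReLU network with $A^1=[H;-H]\operatorname{diag}(\zeta)/\sqrt{2m}$ and $A^2=\mathbf 1^\top/\sqrt{2m}$. It has $\mathcal N\le\sqrt m+1$ and $\mathbf M(e_j)=\zeta_j/2$. Repeating each $e_j$ exactly $n/m$ times gives Rademacher complexity at least $c\sqrt{m/n}$.

## 7 Conclusion

A deep network can be evaluated from an oblivious linear sketch of its weights. At fixed depth and up to logarithms, the right size for a layer is $r_lr_l^+/\epsilon^2$. The same sketch yields an $n^{-1/2}$ generalization bound in which the magnitudes of the neurons take the place of their number.

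**Limitations.** The upper and lower bounds on the sketch size differ by $L^2$ and logarithms. The bound of Shamir (2026) remains better than ours when $\epsilon\gg L^{-1/2}$, and it is free of the width for all Lipschitz activations. When the stable ranks are proportional to the width, the sketch is no smaller than the network. Decoding takes time polynomial in the size of the dense network. Our bounds retain the product of spectral norms and our constants are large, so we do not claim numerically non-vacuous bounds.

## A Proof of Decoding Error

### A.1 Proof of Lemma 4.1

Write $\|\cdot\|_G$ for the $L^2$ norm conditional on $G$. Given any value of $G$ that is at least $g$, the variable $X_g$ has law $N(z,s_g^2)$. On $\{G\ge g\}$, the conditional mean of $\psi_g$ is therefore a number $\mu_g$ that does not depend on $G$. Thresholding moves $X_g$ by at most $2\sqrt Js_g$, so

$$\|\psi_g-\varphi(z)\|_G\le(1+2\sqrt J)s_g\le3\sqrt Js_g.\tag{6}$$

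**(a)** Since $2^g\,\mathbb P(G\ge g)=1$, the expectation of $T$ telescopes to $\mu_J$. Apply (6) with $g=J$.

**(b)** By (6) and the triangle inequality,

$$\|T-\varphi(z)\|_G\le3\sqrt Js\Big(1+(1+\sqrt2)\sum_{g=1}^G2^{g/2}\Big)\le27\sqrt J\,s\,2^{G/2}.$$

Square this and use $\mathbb E2^G\le J$.

**(c)** We have $|\psi_g|\le|z|+(|X_g-z|-2\sqrt Js_g)_+$. For a standard Gaussian $\xi$ and $\lambda\ge0$,

$$\mathbb E(|\xi|-\lambda)_+^2=\sqrt{2/\pi}\int_0^\infty t^2e^{-(t+\lambda)^2/2}\,dt\le e^{-\lambda^2/2}.$$

Hence $\|\psi_g\|_G\le|z|+e^{-J}s$, and so $\|T\|_G\le4\cdot2^G(|z|+e^{-J}s)$. It follows that $\mathbb E[2^{-G}T^2]\le16J(|z|+e^{-J}s)^2$, which gives the claim.

**(d)** If $T\ne0$, then $|X_g|>2\sqrt Js_g$ for some $g\le G$. When $z=0$, each of these $J+1$ events has probability at most $2e^{-2J}$. ∎

### A.2 Proof of Theorem 4.2

Let $\mathcal G_l$ be generated by the levels, the matrices $\Xi$ and the decoder's randomness in layers $1,\dots,l$. Put

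$$\tilde z^l=A^l\hat h^{l-1},\qquad E_l=\mathbb E\|\tilde z^l-z^l\|_2^2,\qquad \eta_l=\sum_v\alpha_{l,v}^2\mathrm{out}_{l,v}^2 .$$

Then $E_1=0$ and $\|z^l\|_2\le1$. Set $K=5000$ and $C_0=2100K$.

**One layer.** Given $\mathcal G_{l-1}$, step 2 of the algorithm produces

$$X_v=(\Delta^l\hat h^{l-1})_v+2^{-G_{l,v}/2}\alpha_{l,v}\nu_{l-1}\xi_v,$$

where the levels $G_{l,v}$ and the standard Gaussians $\xi_v$ are all independent. For $l<L$, Lemma 4.1 applies to each neuron with $z=(\Delta^l\hat h^{l-1})_v$. We may therefore write

$$\hat h^l=\phi_l(\tilde z^l)+b^l+\zeta^l .$$

Here $b^l$ is $\mathcal G_{l-1}$-measurable and $|b^l_v|\le3\sqrt J2^{-J/2}\alpha_{l,v}\nu_{l-1}$. The coordinates of $\zeta^l$ are conditionally independent and centered, with variances at most $729J^2\alpha_{l,v}^2\nu_{l-1}^2$.

Let $U$ be $A^{l+1}$ or $A_0^{l+1}$. By Cauchy–Schwarz and $2^J\ge pL$,

$$\|Ub^l\|_2^2\le p\sum_v\mathrm{out}_{l,v}^2(b_v^l)^2\le\frac{9J}{L}\eta_l\nu_{l-1}^2,\qquad \mathbb E\big[\|U\zeta^l\|_2^2\,\big|\,\mathcal G_{l-1}\big]\le729J^2\eta_l\nu_{l-1}^2 .\tag{7}$$

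Now

$$\tilde z^{l+1}-z^{l+1}=A^{l+1}\big(\phi_l(\tilde z^l)-\phi_l(z^l)\big)+A^{l+1}b^l+A^{l+1}\zeta^l .$$

The last term is orthogonal in $L^2$ to the first two. For those two we use $(a+b)^2\le(1+1/L)a^2+(1+L)b^2$. This gives

$$E_{l+1}\le(1+1/L)E_l+750J^2\eta_l\,\mathbb E\nu_{l-1}^2 .\tag{8}$$

**The noise scale stays bounded.** We prove by induction that $\mathbb E\nu_l^2\le KJ$ for $l<L$. This holds for $\nu_0=\|x\|_2$. Assume it for all indices below $l$. Since $750e\le2100$, (8) gives

$$E_j\le C_0J^3\sum_{i<j}\eta_i\le1\qquad(j\le l+1).\tag{9}$$

Let $U$ be $A^l$ or $A_0^l$. We claim that $\mathbb E\|U\hat h^{l-1}\|_2^2\le9$. This is clear for $l=1$. For $l\ge2$, the vector $U\phi_{l-1}(\tilde z^{l-1})$ has $L^2$ norm at most $2$ by (9), and $U(b^{l-1}+\zeta^{l-1})$ has $L^2$ norm at most $1$ by (7). This proves the claim.

In layer $l$ we thus have $\mathbb E\|z_0\|_2^2\le9$ and $\mathbb E\|\Delta^l\hat h^{l-1}\|_2^2\le36$. Since $\nu_l^2=\sum_v2^{-G_{l,v}}(\hat h^l_v)^2$, Lemma 4.1(c) yields

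$$\mathbb E\nu_l^2\le18+64J\Big(36+e^{-2J}KJ\sum_v\alpha_{l,v}^2\Big)\le2500J+\frac{KJ}2=KJ .$$

Here we used $\sum_v\alpha_{l,v}^2\le2^J$, and $64J(2e^{-2})^J\le1/2$ for $J\ge5$. This completes the induction.

**The output.** We have $\hat{\mathbf M}(x)=\tilde z^L+\alpha_{L,1}\nu_{L-1}\xi$ with $\xi$ independent of $\mathcal G_{L-1}$. By (9), the mean squared error is at most $E_L+KJ\alpha_{L,1}^2\le C_0J^3\eta$. ∎

## B Matrix Sketching Proofs

We use the following standard facts. The squared Hellinger distance is convex, is subadditive over products, and is at most $\min(2,\mathrm{KL})$. Total variation distance is at most $\mathrm{Hel}$.

### B.1 Proof of Lemma 5.1

The case $a=0$ is immediate. Otherwise put $w=a/\|a\|_2$, $\rho=\|Y\|_2/m$ and $\chi=\|Y\|_2^2/(m\|a\|_2^2)$.

The matrix $\Gamma(I-ww^\top)$ is independent of $Y$. Given $Y$, the vector $\Gamma^\top Y/m$ therefore has law $N(\chi a,\rho^2(I-ww^\top))$. If $\rho^2\le1/2$, then $\hat a$ has conditional law $N(\chi a,I-\rho^2ww^\top)$. Its KL divergence from $N(a,I)$ is

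$$\tfrac12\big[(\chi-1)^2\|a\|_2^2-\rho^2-\ln(1-\rho^2)\big]\le\tfrac12(\chi-1)^2\|a\|_2^2+\rho^2 .$$

If $\rho^2>1/2$, the conditional $\mathrm{Hel}^2$ is at most $2\le4\rho^2$. In both cases it is at most $\frac12(\chi-1)^2\|a\|_2^2+4\rho^2$.

Now average over $Y$, using convexity, $\mathbb E(\chi-1)^2=2/m$ and $\mathbb E\rho^2=\|a\|_2^2/m$. ∎

### B.2 Proof of Theorem 5.2

Give all neurons of layer $l$ the same scale, $\alpha_l^2=\epsilon^2/(20C_0J^3Lr_l^+)$. Row $y$ of $A^L$ has norm at most one. For output coordinate $y$ we therefore have

$$\eta\le\sum_l\alpha_l^2r_l^+=\epsilon^2/(20C_0J^3).$$

The hypotheses of Theorem 4.2 hold. By Chebyshev's inequality, Algorithm 1 applied to (1) errs by more than $\epsilon$ with probability at most $1/20$.

Let $a_l=\operatorname{vec}(D_lA^lD_{l-1})/\alpha_l$. The decoder forms $\hat a_l$ from $Y^l/\alpha_l=\Gamma_la_l$ as in Lemma 5.1. It then runs Algorithm 1 with $\hat a_l$ in place of $W^l$.

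Given the levels, the $\hat a_l$ are independent. Compare the joint law of the levels and the $\hat a_l$ with that of the levels and the $W^l$. By Lemma 5.1 and (2),

$$\mathrm{Hel}^2\le\sum_l\frac{5\,\mathbb E\|a_l\|_2^2}{m_l}\le\sum_l\frac{100C_0J^5L\,r_lr_l^+}{\epsilon^2m_l}\le\frac1{400}$$

once $C\ge40000C_0$. The substitution therefore raises the failure probability by at most $1/20$. ∎

### B.3 Proof of Theorem 5.3

We first treat $l\le L-2$. Layer $l$ will store many random strings, and the next two layers will test parity checks on one of them. The encoder does not know the checks, so it must retain a constant fraction of a typical string.

**The instance.** Let $q_0=20000$, and let $q$ be the least multiple of $4$ with $q\ge\max(r_{l+1},q_0)$. Put $w=q/4$, and let $t$ be the least odd integer with $t\ge10\ln q$. Set

$$\kappa=\frac{t^{-3/2}}{\sqrt{q_0+4}},\qquad \beta=\frac{16\epsilon\sqrt{t+1}}{\kappa},\qquad n_0=\Big\lfloor\frac{r_l}{8\beta^2}\Big\rfloor .$$

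For small enough $c$ we have $\beta\le1/4$, and hence $n_0\ge r_l/(16\beta^2)$. Also $n_0(q+1)\le p$ and $w(t+1)\le p$.

Draw the following independently:

- uniform strings $Z_1,\dots,Z_{n_0}\in\{0,1\}^q$;
- a uniform index $I\in[n_0]$ and a uniform bit $B$;
- a $w\times q$ matrix $H$, each of whose rows $H_j$ is a sum of $t$ independent uniform standard basis vectors.

Let $S=HZ_I+B\mathbf 1\bmod2$. Build the network as follows, with all unspecified weights equal to zero.

- The input is $e_I$, and every layer before $l$ is $e_Ie_I^\top$.
- Layer $l$ has $n_0$ columns on disjoint blocks of $q+1$ rows. On its block, column $i$ equals $\beta(Z_i/\sqrt q,\,1)$.
- Layer $l+1$ reads block $I$. For $j\in[w]$ and $-1\le k\le t-1$, it has a row $\kappa(H_j,\,-k/\sqrt q)$. That neuron outputs $\kappa\beta(H_jZ_I-k)_+/\sqrt q$.
- Put $F_j(s)=(s+S_j)\bmod2$ for $s\ge0$, and $F_j(s)=0$ for $s<0$. Let $a_{jk}=F_j(k+1)-2F_j(k)+F_j(k-1)$. Layer $l+2$ has a single nonzero row, its first, with entries $a_{jk}/(2\sqrt{w(t+1)})$.
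- Every later layer is $e_1e_1^\top$, and $y=1$.

For $s\in\{0,\dots,t\}$ we have $\sum_ka_{jk}(s-k)_+=F_j(s)$. Also $F_j(H_jZ_I)=B$ for every $j$. The output is therefore $B\kappa\beta/(4\sqrt{t+1})=4\epsilon B$.

**Norms.** Layer $l$ has spectral norm at most $1/2$ and Frobenius norm at most $\sqrt{r_l}/2$. Layer $l+2$ has norm at most one, since $|a_{jk}|\le2$. Layer $l+1$ has squared Frobenius norm at most $\kappa^2qt^3\le r_{l+1}$.

Each column sum of $H$ is binomial with mean $t/4$. By Chernoff's bound, all of them are at most $t$, except with probability $q(e/4)^t\le0.01$. In that case $\|H\|_2\le t$, and $\|A^{l+1}\|_2\le\frac32\kappa t\sqrt{t+1}\le1$.

Finally, add independent Gaussian noise of standard deviation $\epsilon/(20p)$ to every entry of $A^l$. With probability at least $0.99$, this noise has Frobenius norm at most $\epsilon/2$. The network then still obeys the norm bounds, and its output moves by at most $\epsilon/2$. The decoder thus determines $B$ with probability at least $0.88$. Fix a seed for which this holds.

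**Information in the encoding.** Let $Y$ be the encoding, and let $\mathcal I$ be its mutual information with $(Z_1,\dots,Z_{n_0})$, in bits. For an $m$-bit encoding, $\mathcal I\le m$.

For a linear encoding we may take the measurements to be orthonormal. Each is then a signal of variance at most $r_l$ plus independent Gaussian noise. The capacity of the Gaussian channel gives

$$\mathcal I\le\tfrac m2\log_2(1+400r_lp^2/\epsilon^2)\le Cm\log p .$$

Since $n_0q\ge c\,m^*$, it remains to show that $\mathcal I>n_0q/1000$.

**Little information leaves the checks uniform.** Suppose that $\mathcal I\le n_0q/1000$. Put $V=(Y,I)$ and $Z=Z_I$. The strings are independent, so the mutual information between $Z$ and $V$ is at most $q/1000$.

This mutual information is the mean of $\log_2(2^q\,\mathbb P(Z\mid V))$, whose negative part has mean less than $1$. By Markov's inequality, the event $\mathbb P(Z\mid V)>2^{-3q/4}$ has probability at most $0.005$. Let $\mu$ be the conditional law of $Z$ given $V$ with these heavy points removed, and let $|\mu|$ be its remaining mass.

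Let $H\mu$ be the image of $\mu$ under $z\mapsto Hz\bmod2$, and let $\mathcal U$ be uniform on $\{0,1\}^w$. For strings at Hamming distance $d$, one row of $H$ gives equal parities with probability $\frac12(1+(1-2d/q)^t)$. By Cauchy–Schwarz,

$$\mathbb E_H\big\|H\mu-|\mu|\,\mathcal U\big\|_1^2\le\sum_{z,z'}\mu(z)\mu(z')\Big(1+\big(1-\tfrac{2d(z,z')}q\big)^t\Big)^w-|\mu|^2 .$$

We split the sum by distance.

- If $d\ge q/10$, then $(1-2d/q)^t\le0.8^t\le q^{-2}$, because $t$ is odd. These pairs contribute at most $|\mu|^2(1+1/q)$.
- A Hamming ball of radius $q/10$ has at most $2^{0.47q}$ points. The remaining pairs therefore contribute at most $2^{0.47q}\,2^{-3q/4}\,2^w=2^{-0.03q}$.

The right side is thus at most $1/q+2^{-0.03q}\le10^{-4}$.

Restoring the heavy points, we see that $(V,H,HZ\bmod2)$ is within total variation $0.01$ of $(V,H)$ paired with an independent uniform string. The uniform law is unchanged by adding $\mathbf 1$. So the laws of $(V,H,S)$ under $B=0$ and $B=1$ are within $0.02$ of each other.

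Everything the decoder sees is a function of $(V,H,S)$. It therefore finds $B$ with probability at most $0.51$, a contradiction.

**The last two layers.** Let $l\ge L-1$, so that $r_l^+=1$. Take $n_0=\lfloor r_l/(64\epsilon^2)\rfloor$ uniform bits $Z_i$ and a uniform index $I$. Let $A^l$ be $4\epsilon\operatorname{diag}(Z_1,\dots,Z_{n_0},0,\dots,0)$ plus the same noise as before. Let every other layer be $e_Ie_I^\top$, and take $x=e_I$ and $y=I$.

For some seed, the decoder finds $Z_I$ with probability at least $0.88$. Fano's inequality gives $\mathcal I\ge0.4\,n_0$, and the upper bounds on $\mathcal I$ are unchanged. ∎

## C Generalization Proofs

### C.1 Proof of Theorem 6.1

Write $\bar N=N+1$.

**Step 1: a posterior for each accuracy.** Fix $0<\epsilon\le1$. We construct a law $P$ and a decoder $f(\omega,x)$, neither depending on $\mathbf M$. For each $\mathbf M$ with $\mathcal N(\mathbf M)\le N$, we construct a law $Q_{\mathbf M}$ such that

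$$\mathrm{KL}(Q_{\mathbf M}\|P)\le\frac{CJ^6\bar N^2}{\epsilon^2},\qquad Q_{\mathbf M}\big(\|f(\omega,x)-\mathbf M(x)\|_\infty>\epsilon\big)\le\frac1n\quad\text{for every }x.\tag{10}$$

Let $\theta=1/(4pL)$ and $\tau=\epsilon^2/(32C_0J^3\bar N)$. Every hidden neuron has $\mathrm{in}\le2$ and $\mathrm{out}\le1$. Summing over hidden neurons gives $\sum(\mathrm{in}+\theta)(\mathrm{out}+\theta)\le\bar N$. Give each hidden neuron the scale $\alpha^2=\tau2^{k^*}$, where

$$k^*=\Big\lfloor\log_2\frac{\mathrm{in}+\theta}{\mathrm{out}+\theta}\Big\rfloor .$$

Each $k^*$ lies in $\mathcal K=\{k\in\mathbb Z:|k|\le\log_2(16pL)\}$, a set of at most $2J$ elements. Give every output coordinate the scale $\alpha^2=\tau\bar N$.

For each output coordinate we then have $\eta\le2\tau\bar N$. The hidden scales satisfy $\sum\alpha^2\le16p^2L^2\le2^J$. By Theorem 4.2, a decoder that knows the scales errs by more than $\epsilon$ on a given coordinate with probability at most $1/16$. Call it the *informed* decoder.

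To avoid revealing the scales, give each hidden neuron one observed row for every $k\in\mathcal K$. Row $k^*$ is its row of (1), and the other rows are independent standard Gaussian noise. The *uninformed* decoder computes $T$ from each row $k$ using the scale $\alpha^2=\tau2^k$. It uses the sum of these values in step 3 of Algorithm 1.

To compare the two decoders, evaluate the pure-noise rows at the vectors $\hat h^{l-1}$ of the informed run. These vectors are independent of those rows. By Lemma 4.1(d), all the resulting values of $T$ vanish, except with probability

$$pL\cdot2J\cdot2(J+1)e^{-2J}\le1/16 .$$

When they all vanish, the two runs coincide, by induction over the layers. The uninformed decoder therefore fails on a given coordinate with probability at most $1/8$.

Let $\omega$ consist of the levels, all observed rows and the decoder's randomness. Let the prior be its law when all $\Delta^l=0$. Given the levels, posterior and prior are Gaussian with identity covariance and differ only in their means. By (2), their KL divergence is at most

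$$\frac{J^2}2\Big(\sum\frac{\mathrm{in}^2}{\alpha^2}+\frac{\|\Delta^L\|_F^2}{\tau\bar N}\Big)\le\frac{J^2}{2}\cdot\frac{3\bar N}{\tau}=\frac{48C_0J^5\bar N^2}{\epsilon^2}.$$

Now take $R=4J+1$ independent copies, and let $f$ be their coordinatewise median. The divergence is multiplied by $R$. The probability that some coordinate fails is at most $p\,2^R8^{-R/2}\le1/n$. This proves (10).

**Step 2: chaining.** Let $j^*=\lceil\log_2\sqrt n\rceil\le J$. For $1\le j\le j^*$, apply Step 1 independently with $\epsilon_j=2^{-j}$ to obtain $f_j$. Put $f_0=0$, whose error is at most $1$. Let $F_{j,i}$ be $\Lambda_i(f_j(x_i))-\Lambda_i(f_{j-1}(x_i))$, clipped to $[-3\epsilon_j,3\epsilon_j]$.

If all the decoders succeed at $x_i$, no clipping occurs and the sum over $j$ telescopes. In every case $\sum_j|F_{j,i}|\le3$. Hence

$$\Big|\Lambda_i(\mathbf M(x_i))-\Lambda_i(0)-\sum_j\mathbb E_{Q_{\mathbf M}}F_{j,i}\Big|\le\frac1{\sqrt n}+\frac{4J}n .\tag{11}$$

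The variables $F_{j,i}$ depend only on the draws at accuracies $j$ and $j-1$. The joint divergence of these draws is at most $\kappa_j=CJ^6\bar N^2/\epsilon_j^2$. For $\lambda>0$, the Donsker–Varadhan inequality gives, for all $\mathbf M$ at once,

$$\lambda\,\mathbb E_{Q_{\mathbf M}}\sum_i\sigma_iF_{j,i}\le\kappa_j+\ln\mathbb E_P\exp\Big(\lambda\sum_i\sigma_iF_{j,i}\Big).$$

Average over the signs, using Jensen's inequality and $\cosh t\le e^{t^2/2}$, and optimize $\lambda$. We obtain

$$\mathbb E\sup_{\mathbf M}\frac1n\sum_i\sigma_i\,\mathbb E_{Q_{\mathbf M}}F_{j,i}\le3\epsilon_j\sqrt{\frac{2\kappa_j}n}\le\frac{CJ^3\bar N}{\sqrt n}.$$

Summing over $j$ and using (11) proves (4).

**Step 3: margins.** The ramp loss at margin $\gamma$ takes values in $[0,1]$ and lies between the losses defining $R_0$ and $R_\gamma$. It is $(2/\gamma)$-Lipschitz in $\mathbf M(x)$ for the $\ell_\infty$ norm.

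We use the standard Rademacher bound (Mohri et al., 2018, Theorem 3.3). For a $[0,1]$-valued class, with probability $1-\delta'$, every mean exceeds its empirical mean by at most twice the Rademacher complexity plus $\sqrt{\ln(1/\delta')/(2n)}$.

Apply this with (4) for $N+1=2^0,\dots,2^J$ and $\delta'=\delta/(J+1)$. Since $\mathcal N\le2pL$, every network belongs to one of these classes with $N+1\le2(\mathcal N(\mathbf M)+1)$. ∎

### C.2 Proof of Corollary 6.2

We prune each network to polynomial width by sampling neurons, as in Hsu et al. (2021) and Shamir (2026). Put $\delta=1/(3Ln)$ and $K=64(r+n)/\delta^2$.

We process the hidden layers one at a time. Each matrix is modified at most twice, and each modification changes its squared spectral and Frobenius norms by at most $\delta$. Throughout, the squared Frobenius norms are thus at most $2r_l$, and any product of spectral norms is at most $(1+2\delta)^{L/2}\le\sqrt2$.

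Let $U$ and $V$ be the current incoming and outgoing matrices of a hidden layer. Put $a_v=\|U_{v,:}\|_2^2+\|V_{:,v}\|_2^2$, so that $\sum_va_v\le4r$. Delete the neurons with $a_v=0$. Keep each other neuron independently with probability $\pi_v=\min(1,Ka_v)$, and multiply its row and column by $\pi_v^{-1/2}$.

By homogeneity of ReLU, the neuron's contribution is multiplied by $\mathbf 1\{v\text{ kept}\}/\pi_v$. This factor has mean one and variance at most $1/(Ka_v)$. Consequently:

- The changes in $U^\top U$ and $VV^\top$ (in Frobenius norm), and in their traces, each have mean square at most $4r/K$.
- At each $x_i$, the change in the next preactivation has mean square at most $2/K$.

By Markov's inequality, all these changes are at most $\delta$ with probability at least $3/4$. With probability at least $3/4$, at most $16Kr$ neurons are kept. Fix an outcome with both properties and move to the next layer.

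The final network has hidden widths at most $16Kr$. Its outputs on the sample are within $\sqrt2L\delta\le1/n$ of the original ones. Divide each of its matrices by $\sqrt{1+2\delta}$ to restore Assumption 3.2. This divides the output by a fixed factor of at most $\sqrt2$, which we absorb into the $\Lambda_i$.

Pad the hidden layers with zeros to a common width, and apply (4) with zero references. By (5) we may take $N=2\sum_l\sqrt{r_lr_{l+1}}$, and now $J=O(\log(nLrd_L))$. ∎
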